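# LONG STEPS BEYOND THE SILVER RATE: GLOBAL LOW-RANK MATRIX RECOVERY IN POLYLOGARITHMIC TIME

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on a low-rank factorization is slow when the solution is ill-conditioned. Silver stepsizes were recently shown to reduce the dependence on the condition number $\kappa_X$ from linear to about $\kappa_X^{0.786}$ near a solution, but they can diverge from a random start. We prove that, for every fixed rank $r$, stepsizes alone make this dependence polylogarithmic, and that they do so globally. Under a restricted isometry condition depending only on $r$, a predetermined schedule reaches accuracy $\varepsilon$ from Gaussian initialization in $O_r\big((1+\log\kappa_X)^{r-1}\log(d\kappa_X/\varepsilon)\big)$ iterations, where $d$ is the dimension. The method uses no momentum, preconditioning, or injected noise. For every spectrum of the solution, we also determine the optimal local complexity of stepsize schedules up to a factor exponential in the rank. The lower bound applies to fixed-coefficient momentum methods as well.

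## 1 Introduction

A standard way to fit a rank-$r$ matrix to linear measurements is to write it as $UV^\top$ and run gradient descent on the factors. With a constant stepsize, the local iteration count is proportional to the condition number $\kappa_X=\sigma_1/\sigma_r$ of the solution (Tu et al., 2016). The usual remedy is to change the search direction by preconditioning (Tong et al., 2021).

Anonymous (2027) asked what can be gained by changing only the stepsizes. That work proves that a repeated Silver block converges locally at a rate governed by $\kappa_X^{\log_{1+\sqrt2}2}$. It also shows that the same block diverges with probability bounded away from zero under small Gaussian initialization. These results leave the central question open:

> *What is the best dependence on $\kappa_X$ that a stepsize schedule can achieve, and can it be achieved from a random start?*

We answer both parts for every fixed rank. The relevant quantity is

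$$\Lambda:=\prod_{i=1}^{r-1}\Big(1+\log\frac{\sigma_i}{\sigma_{i+1}}\Big)\le(1+\log\kappa_X)^{r-1}.$$

The reason is that a rank-$r$ factorization has only $r$ curvature scales. On an entire sublevel set, every Hessian eigenvalue much larger than the residual is comparable to one of $\sigma_1,\dots,\sigma_r$. A schedule can therefore skip the scales in between.

Our contributions are the following.

- **Global convergence.** From Gaussian initialization, a predetermined schedule converges in $O_r(\Lambda\log(d\kappa_X/\varepsilon))$ iterations. The restricted isometry requirement is independent of $\kappa_X$.
- **Optimality.** For every spectrum, the local complexity of stepsize schedules is $\Lambda\log(1/\varepsilon)$, up to a factor exponential in $r$.
- **Overparameterization.** If the factorization rank exceeds the true rank, the same construction converges globally in $O(\log^2(1/\varepsilon))$ iterations.

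These results are designed for small rank. In the global theorem, the restricted isometry constant must be $O(r^{-4})$, and our constant for the initial transient is doubly exponential in $r$. We do not claim that either dependence is sharp.

## 2 Related work

**Stepsize acceleration.** The Silver schedule is due to Altschuler & Parrilo (2025), and its exponent is essentially optimal for predetermined steps on smooth strongly convex functions (Liu & Ye, 2026). Chebyshev schedules attain a square-root rate on quadratics (Agarwal et al., 2021). Recent adaptive rules find stationary points of general nonconvex functions with Lipschitz gradient and Hessian in about $\varepsilon^{-7/4}$ steps (He & Jiang, 2026; Liu et al., 2026). These are polynomial speedups, as is that of Anonymous (2027), whose objective and assumptions we adopt.

**Multiscale schedules.** Nested long and short steps appear in telescopic projective integration (Gear & Kevrekidis, 2003) and, for two scales, in Oymak (2021). Our block is a variant of the Big-Step-Little-Step method of Kelner et al. (2022). They prove polylogarithmic upper and lower bounds for sums of strongly convex functions on fixed orthogonal subspaces. The factorized objective has coupled scales, moving eigenspaces, flat directions, and saddle points, so it requires a different analysis. Our lower bound is a nonlinear counterpart of theirs and also uses logarithmic potentials.

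**Random initialization.** The guarantees of Stöger & Soltanolkotabi (2021) and Soltanolkotabi et al. (2023) for constant steps have iteration and sample complexities polynomial in $\kappa_X$. We use the negative-curvature direction of Ge et al. (2017). Comparing two nearby trajectories at a saddle is an idea of Jin et al. (2017), who inject noise there. Without injected noise, escape can take exponential time in general (Du et al., 2017).

**Preconditioning and overparameterization.** ScaledGD has a local rate independent of $\kappa_X$ (Tong et al., 2021). For positive semidefinite targets, its damped version converges from small initialization in polylogarithmic time, under a restricted isometry constant that shrinks polynomially with $\kappa_X$ (Xu et al., 2023). The local norm in our analysis resembles the preconditioner of Zhang et al. (2021). With excess rank, constant steps can converge at rate $\Theta(1/t)$ (Chen et al., 2026). Davis et al. (2024) obtain a local $O(\log^2(1/\varepsilon))$ bound for the symmetric problem using adaptive Polyak steps.

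## 3 Preliminaries and problem setup

### 3.1 Low-rank matrix sensing

Let $f(X)=\frac12\|\mathcal A(X)-y\|^2$, where $\mathcal A:\mathbb R^{d_1\times d_2}\to\mathbb R^m$ is linear, and put $d=d_1+d_2$. Let $\widehat X\ne0$ minimize $f$ over matrices of rank at most $r$, with singular values $\sigma_1\ge\dots\ge\sigma_r\ge0$. We stack $U$ above $V$ to form $W\in\mathbb R^{d\times r}$ and study

$$g(W)=f(UV^\top)+\tfrac18\|U^\top U-V^\top V\|^2,\qquad W_{t+1}=W_t-h_t\nabla g(W_t).$$

Write $X_t=U_tV_t^\top$. Norms of matrices are Frobenius norms unless marked otherwise. Linear maps on factor space carry the operator norm.

Fix factors $\widehat W$ of $\widehat X$ with $\widehat U^\top\widehat U=\widehat V^\top\widehat V=\operatorname{diag}(\sigma_i)$, and let $\operatorname{dist}(W,\widehat W)=\min_{O\in O(r)}\|WO-\widehat W\|$.

### 3.2 Restricted curvature

We rescale $\mathcal A$ and $y$ so that the lower curvature constant is one.

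**Assumption 3.1.** For every $M$ of rank at most $2r$, $\ \|M\|^2\le\|\mathcal A(M)\|^2\le\kappa\|M\|^2$.

**Assumption 3.2.** $\|\nabla f(\widehat X)\|_{\rm op}\le\gamma\sigma_r$ for some $0\le\gamma\le1/4$.

Both assumptions hold throughout. The second is automatic without noise. Optimality of $\widehat X$ also gives $\nabla f(\widehat X)\widehat V=0$ and $\nabla f(\widehat X)^\top\widehat U=0$.

### 3.3 Nested blocks

Fix nonincreasing estimates $s_i\in[\sigma_i,2\sigma_i]$ and a positive *scale* $\mu\ge s_r$. For $j\le r$, set

$$\chi=20\kappa,\qquad\lambda_j=\max\{5\kappa s_j,\mu\},\qquad\lambda_{r+1}=\mu,\qquad n_j=\big\lceil2\chi\log(2\lambda_j/\lambda_{j+1})\big\rceil.$$

Define lists of stepsizes by

$$B_0=[\,],\qquad B_j=\big[B_{j-1},\lambda_j^{-1},B_{j-1},\dots,\lambda_j^{-1},B_{j-1}\big],\qquad B(\mu)=[B_r,\mu^{-1}],$$

where $B_j$ has $n_j$ displayed copies of $\lambda_j^{-1}$. The length of $B(\mu)$ is

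$$\prod_{j\le r}(n_j+1)\le C^r\prod_{j<r}\Big(1+\log\frac{\max\{\sigma_j,\mu\}}{\max\{\sigma_{j+1},\mu\}}\Big),\tag{1}$$

with $C$ depending only on $\kappa$. If $\sigma_r>0$, this is at most $C^r\Lambda$.

## 4 Main results: polylogarithmic acceleration

### 4.1 Global convergence from Gaussian initialization

**Theorem 4.1.** *There are universal constants $c,C>0$ and constants $C_r$, depending only on $r$, with the following property. Suppose $\sigma_r>0$ and $\max\{\kappa-1,\gamma\}\le cr^{-4}$. Let $W_0$ have independent $N(0,\varsigma^2)$ entries, for any $\varsigma>0$. For $p_{\rm f}\in(0,1)$, put*

$$L=\log\frac{d\kappa_X}{p_{\rm f}}+\Big|\log\frac{\varsigma^2}{\sigma_1}\Big|.$$

*There is a sequence of positive stepsizes, determined by $r,d,(s_i),\varsigma,p_{\rm f}$, such that with probability at least $1-p_{\rm f}$, for every $\varepsilon\in(0,1)$,*

$$\|X_t-\widehat X\|\le\varepsilon\sigma_r\qquad\text{for all }t\ge\Lambda\big(C_rL+C^r\log(1/\varepsilon)\big).$$

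The schedule repeats $B(\mu)$ and halves $\mu$ at predetermined times until $\mu=s_r$. With excess rank, the halving continues down to the target accuracy.

**Theorem 4.2.** *Suppose instead that $y=\mathcal A(\widehat X)$, $\operatorname{rank}\widehat X=r_\star<r$, and $\kappa-1\le cr^{-4}$. Let $\Lambda_\star$ be the product $\Lambda$ formed from the nonzero singular values. For $\varepsilon\in(0,1)$, define $L$ with $1/\varepsilon$ in place of $\kappa_X$. From the same initialization, a predetermined schedule of length*

$$T\le C_r\Lambda_\star L\log(2/\varepsilon)$$

*achieves $\|X_T-\widehat X\|\le\varepsilon\sigma_1$ with probability at least $1-p_{\rm f}$.*

**Proof sketch.** When the residual is small compared with $\mu$, the Hessian $H$ has at most $r$ spectral bands above $\mu$. It also varies slowly in the metric $H+\mu I$. We show that the block tolerates arbitrary small time-varying perturbations in this metric. It then decreases the loss as a damped Newton step would, up to a constant factor.

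Progress can stall only when the residual is comparable to some $\sigma_i$. At such points the Hessian has negative curvature, and its negative spectrum has a gap at a known location. Two nearby trajectories can both stall for a long time only if their initial difference is almost orthogonal to a direction determined by the first trajectory. Coupling two Gaussian initializations shows that this is unlikely. Only $O_r(1)$ escapes are needed, and each multiplies the block count by a constant. Appendix A gives the proofs.

### 4.2 The optimal local rate

The local results allow any restricted condition number.

**Theorem 4.3.** *Let $\sigma_r>0$. There is $C=C(\kappa)$ such that, if $U_0^\top U_0=V_0^\top V_0$ and $\|X_0-\widehat X\|\le C^{-r}\sigma_r$, then repeating $B(s_r)$ keeps $\operatorname{dist}(W_t,\widehat W)\le\sqrt{\sigma_r}/4$ for all $t$. Moreover, for $\varepsilon\in(0,1)$,*

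$$\|X_T-\widehat X\|\le\varepsilon\|X_0-\widehat X\|\tag{2}$$

*for every $T\ge C^r\Lambda\log(2/\varepsilon)$.*

**Theorem 4.4.** *For each $\kappa>1$ there is $b=b(\kappa)$ with the following property. Fix any $\sigma_1\ge\dots\ge\sigma_r>0$ and any integer $n\ge1$. There is a noiseless $r(n+1)\times r$ instance with these singular values that satisfies Assumption 3.1, together with balanced initializations $W_0(\tau)\to\widehat W$ as $\tau\downarrow0$, such that*

$$T\ge\min\Big\{n,\ b^{-r}\Lambda\log\frac1{2\sqrt r\,\varepsilon}\Big\}$$

*in each of the following cases.*

*(a) Gradient descent from $W_0(\tau)$, with arbitrary real and possibly adaptive stepsizes, achieves (2) while keeping $\operatorname{dist}(W_t,\widehat W)\le\sqrt{\sigma_r}/4$.*

*(b) A method $W_{t+1}=W_0-\sum_{s\le t}h_{t,s}\nabla g(W_s)$ with fixed coefficients achieves (2) for all sufficiently small $\tau$.*

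Appendix C gives the proof. Case (b) includes all predetermined schedules, heavy ball, and Nesterov's method. Thus, at fixed rank, the local advantage of preconditioning over stepsize scheduling is of order $\Lambda$.

The rank restriction cannot be removed. For fixed $\kappa$, the bound $C^r\Lambda$ is $\kappa_X^{o(1)}$ when $r=o(\log\kappa_X)$. If instead $\sigma_i/\sigma_{i+1}=\exp(2b)$ for all $i$, then $r\asymp\log\kappa_X$ and the lower bound is a positive power of $\kappa_X$.

### 4.3 Choosing the schedule parameters

Given a warm start with $\|X_0-\widehat X\|\le\sigma_r/4$, Weyl's inequality allows $s_i=\frac43\sigma_i(X_0)$.

Without a warm start, suppose the nonzero $\sigma_i$ lie in a known interval with endpoint ratio $\bar\kappa$. One can try every vector of estimates consisting of zeros and relevant powers of two, and return the output with the smallest $g$. There are at most $(3+\log_2\bar\kappa)^r$ candidates, so the total cost remains polylogarithmic. By (3) below, this selection loses only a constant factor in the residual bound.

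## 5 Statistical recovery

Let $y=\mathcal A(X_\star)+w$, where $X_\star$ has rank $r$. For isotropic Gaussian measurements, $m\ge C\delta^{-2}rd$ gives rank-$2r$ restricted isometry with constant $\delta$ with high probability (Candès & Plan, 2011). Hence $m\ge Cr^9d$ suffices for the condition on $\kappa$ in Theorem 4.1, for every $\kappa_X$.

The inequality $f(\widehat X)\le f(X_\star)$ and Assumption 3.1 give, as in Anonymous (2027, Section 5.1),

$$\|\widehat X-X_\star\|\le2\sqrt{2r}\,\|\mathcal A^*w\|_{\rm op},\qquad\|\nabla f(\widehat X)\|_{\rm op}\le(1+2\kappa\sqrt{2r})\|\mathcal A^*w\|_{\rm op}.$$

The condition on $\gamma$ therefore holds if $\|\mathcal A^*w\|_{\rm op}\le c'r^{-9/2}\sigma_r(X_\star)$ for a small universal $c'$. After the number of iterations in Theorem 4.1,

$$\|X_t-X_\star\|\le\varepsilon\sigma_r+2\sqrt{2r}\,\|\mathcal A^*w\|_{\rm op}.$$

## 6 Conclusion

At fixed rank, stepsizes alone reduce the cost of ill-conditioning to the product of logarithms $\Lambda$. This factor is locally optimal and is attainable from a random start. The best rank dependence of the initial transient and of the isometry requirement is not settled here.

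## A Local and global acceleration: proofs

The proofs use two main ingredients from Appendix B. Proposition B.4 describes one block, and Proposition B.6 describes nearly critical points.

Constants $C$ depend only on $\kappa$ and are universal when $\kappa\le2$. Constants $C_r$ depend only on $r$. Both may change from line to line.

### A.1 Residual and local norm

Define symmetric bilinear maps by

$$\mathcal Q(W,W)=\big(\mathcal A(UV^\top),\tfrac12(U^\top U-V^\top V)\big),\qquad\Gamma(W,W)=2\langle\nabla f(\widehat X),UV^\top\rangle.$$

At a point $W$, write

$$R=\mathcal Q(W,W)-\mathcal Q(\widehat W,\widehat W),\qquad e=\|R\|,\qquad J=2\mathcal Q(W,\cdot),\qquad H=H_W=\nabla^2g(W).$$

The excess loss is $\mathcal E=g(W)-g(\widehat W)=\frac12e^2+\frac12\Gamma(W,W)$. Assumption 3.1 and Lemma B.1 give

$$\|UV^\top-\widehat X\|\le e,\qquad e^2/6\le\mathcal E\le e^2.\tag{3}$$

At scale $\mu$, put

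$$N=H+\mu I,\qquad\|x\|_N=\|N^{1/2}x\|,\qquad\nu=\|N^{-1/2}\nabla g(W)\|.$$

We also write $\|\cdot\|_N$ for the induced operator norms. The *relative distance* of $H'$ from $H$ is $\|N^{-1/2}(H'-H)N^{-1/2}\|$.

Let $\Phi$ be the map that runs $B(\mu)$, and let $p(\lambda)=\prod_t(1-h_t\lambda)$ be the polynomial of that block. The constants $A$ and $c_0$ are those of Proposition B.4.

### A.2 Proof of Theorem 4.3

Let $\mu=s_r$ and suppose $\mathcal E(W)\le(c_2\mu)^2$, with $c_2=C^{-r}$ sufficiently small. Use $\Delta$ and $R_2$ from Appendix B.1. Lemma B.1 gives $\|R_2\|\le\frac54\sqrt\kappa\,e^2/\sigma_r\le e/8$. Together with Lemma B.2,

$$\langle\nabla g,\Delta\rangle=e^2+\langle R,R_2\rangle+\Gamma(\Delta,\Delta)\ge e^2/4,\qquad\|\Delta\|_N^2\le4e^2+3\sigma_r\|\Delta\|^2\le16e^2.$$

Thus $\nu\ge e/16$, and Proposition B.4(a) gives $\mathcal E(\Phi(W))\le(1-2^{-10})\mathcal E(W)$. By induction, every iterate in block $k$ satisfies

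$$e\le3A(1-2^{-10})^{k/2}\sqrt{\mathcal E(W_0)}.\tag{4}$$

For balanced $W_0$, we have $\mathcal E(W_0)\le\kappa\|X_0-\widehat X\|^2$. Equations (1), (3), and (4) prove the rate. Taking $c_2\le1/(40A)$, Lemma B.1 gives the distance bound. ∎

### A.3 A cone inequality and the choice of constants

**Lemma A.1.** *There is a universal $c_1>0$ with the following property. Let $e(W)\le c_0\mu$, $|\vartheta|\le\mu/(4A)$, and $\operatorname{dist}(\vartheta,\operatorname{spec}H)\ge\omega\mu$, where $0<\omega\le1$. Suppose $H'$ and $H''$ have relative distance at most $c_1\omega^2$ from $H$, and $\|M-p(H)\|_N\le c_1\omega^2$. Then $3/4\le p(\vartheta)\le3/2$, and for every $x$,*

$$\langle Mx,(\vartheta-H')Mx\rangle\ge p(\vartheta)^2\langle x,(\vartheta-H'')x\rangle+c_1\omega^2\|x\|_N^2.$$

*Proof.* The bounds on $p(\vartheta)$ follow from $|\vartheta|\sum h_t\le1/4$. All steps are at most $1/\mu$, and one equals $1/\mu$. Hence

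$$-(\log p)'\ge1/(2\mu)\quad\text{on }[-\mu,\mu).\tag{5}$$

Use (5) for eigenvalues at most $\mu$, and $|p|\le1/2$ for larger eigenvalues. This gives

$$(p(\lambda)^2-p(\vartheta)^2)(\vartheta-\lambda)\ge\omega^2(\lambda+\mu)/10\qquad(\lambda\in\operatorname{spec}H).$$

So the claim holds with constant $1/10$ when $M=p(H)$ and $H'=H''=H$. We have $\|p(H)\|_N\le3/2$ and $|\langle x,(\vartheta-H)y\rangle|\le2\|x\|_N\|y\|_N$. The perturbations therefore cost only $O(c_1\omega^2)\|x\|_N^2$. ∎

For the rest of Appendix A, take $\kappa=1+\delta$ and $\gamma=\delta$, where $\delta=cr^{-4}$. We choose small constants $\rho,b_0,\eta$, in that order, depending only on $r$.

Call $W$ *regular* at scale $\mu$ if $\mathcal E\le(\rho\mu)^2$. Call it *stalled* if also $\mathcal E>(\rho\mu/2)^2$ and $\nu\le\eta\mu$. Regular points have $e\le3\rho\mu$ and $\nu\le6\rho\mu$. Stalled points also have $e\ge\rho\mu/2$.

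**A positive gap at regular points.** Let $\vartheta(\mu)$ be the largest number at most $\mu/(4A)$ outside all intervals $(\sigma_i/4,12\sigma_i)$. It is nondecreasing in $\mu$ and at least $48^{-r}\mu/(4A)$. For small $\rho\le\min\{c_2,c_0/3\}$, Lemma B.2(c) places it at distance at least $\vartheta(\mu)/4$ from $\operatorname{spec}H$.

By Lemma B.2(b) and Proposition B.4, $H_{\Phi(W)}$ has relative distance at most $CA\nu/\mu$ from $H$. We may thus choose $\rho$ so that Lemma A.1 applies at every regular point with

$$\vartheta=\vartheta(\mu),\qquad M=D\Phi(W)^\top,\qquad H'=H,\qquad H''=H_{\Phi(W)}.\tag{6}$$

We also require the local norm at $\Phi(W)$ to be at most $1.1$ times that at $W$. Decreasing the scale only decreases this norm.

**A negative gap at stalled points.** By Lemma B.2(a), a stalled point satisfies $\|x\|_N^2\le(3/\rho)(\|Jx\|^2+e\|x\|^2)$. For small $\eta$, it is therefore nearly critical in the sense of Proposition B.6.

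Put $\omega=\rho/(120r^{5/2})$. The set $\mathcal D$ in that proposition has at most $r^2$ positive elements. Hence it misses some interval $(t,t+5\omega\mu)\subset(0,\rho\mu/(12\sqrt r))$. Set

$$\theta=t+2\omega\mu,\qquad\theta'=t+3\omega\mu.$$

For a small universal $c$, the error $C\delta^{2/3}e$ in Proposition B.6(c) is at most $\omega\mu$. Thus, at every stalled point of this scale,

$$\operatorname{dist}(\{-\theta,-\theta'\},\operatorname{spec}H)\ge\omega\mu,\qquad\lambda_{\min}(H)\le-\theta'-\omega\mu.\tag{7}$$

By (5), the numbers $\beta=p(-\theta)$ and $\beta'=p(-\theta')$ satisfy $\log\beta\ge\omega$ and $\log(\beta'/\beta)\ge\omega/2$.

Choose $b_0\le c_0$ sufficiently small compared with $\omega^2/A$, and then $\eta\le b_0^2$ sufficiently small. At stalled points, Lemma A.1 now applies with either negative threshold and with $H',H''\in\{H,H_{\Phi(W)}\}$. The map $M$ may be $D\Phi(W)^\top$ or any average of $D\Phi(W+x)$ over $\|x\|_N\le b_0\mu$.

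### A.4 The probability of a long stall

Let $\underline s=s_r$ for Theorem 4.1 and $\underline s=\varepsilon s_1$ for Theorem 4.2. Let $\mu_0$ be the smallest number of the form $2^i\underline s$ such that

$$\rho\mu_0\ge2\sqrt r\,s_1+4dr\varsigma^2/p_{\rm f}.$$

Since $e(W_0)\le\|W_0\|^2+\sqrt{2r}\,\sigma_1$, Markov's inequality shows that $W_0$ is regular with probability at least $1-p_{\rm f}/2$. Both $\log(\mu_0/\underline s)$ and $\log(\mu_0/\varsigma^2)$ are at most $C_rL$.

Fix deterministic scales $\mu_0\ge\mu_1\ge\dots\ge\underline s$. Let $Z_k$ be the starting point of block $k$, so that $Z_0=W_0$.

**Lemma A.2.** *Suppose $\mu_n=\dots=\mu_{n+\ell}=\mu$. Let $\mathcal B$ be the set of initializations for which $Z_0,\dots,Z_n$ are regular at their respective scales and $Z_n,\dots,Z_{n+\ell}$ are stalled. For $u\in(0,1)$, if $\ell\ge C_r(n+L+\log(1/u))$, then $\Pr(W_0\in\mathcal B)\le u$.*

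*Proof.* Take $Z_0,Z_0'\in\mathcal B$ and put $x_k=Z_k'-Z_k$. Let $H_k$, $D_k$, and $\|\cdot\|_k$ be the Hessian, block derivative, and local norm at $Z_k$. Suppose first that

$$\|x_0\|_0\le\beta^{-\ell}\mu.\tag{8}$$

Set $j=\lfloor\ell\log\beta/\log4\rfloor<\ell$, so that $4^j\le\beta^\ell$.

*Step 1: two stalled trajectories separate slowly.* While $\|x_k\|_k\le b_0\mu$, Proposition B.4(b) and (c) give $\|x_{k+1}\|_{k+1}\le2\|x_k\|_k$. Our assumption on $\ell$ ensures $2^{n+j}\beta^{-\ell}\le b_0$.

Let $\ell'$ be the first $i\le\ell$ with $\|x_{n+i}\|_{n+i}>b_0\mu$, or $\ell$ if there is none. Then $\ell'>j$. Define

$$\mathcal C_i=\langle x_{n+i},(-\theta-H_{n+i})x_{n+i}\rangle.$$

For $i<\ell'$, Lemma A.1 gives

$$\mathcal C_{i+1}\ge\beta^2\mathcal C_i+c_1\omega^2\|x_{n+i}\|_{n+i}^2.\tag{9}$$

If the threshold $b_0\mu$ is never crossed, then $\mathcal C_\ell\le\mu^2$.

Otherwise, at the crossing, $b_0\mu<\|x\|_N\le2b_0\mu$. Both points are stalled, and their local norms are comparable. Expanding the difference of their gradients with Lemma B.2(b) yields

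$$|\langle x,Hx\rangle|\le3\eta\mu\|x\|_N+C\|x\|_N^3/\mu\le Cb_0\|x\|_N^2.$$

It follows that $\mu\|x\|^2\ge\frac12\|x\|_N^2$. Since $\theta\ge\omega\mu$, we get $\mathcal C_{\ell'}\le0$.

In both cases, $\beta^{-2\ell'}\mathcal C_{\ell'}\le\beta^{-2\ell}\mu^2$. Also $|\mathcal C_0|\le2\cdot4^n\beta^{-2\ell}\mu^2$. Dividing (9) by $\beta^{2i+2}$ and summing gives

$$\|x_{n+j}\|_{n+j}\le C_r2^n\beta^{j-\ell}\mu.$$

Now let $y_k=D_{k-1}\cdots D_0x_0$. The second-derivative bound in Proposition B.4 gives

$$\|x_{k+1}-y_{k+1}\|_{k+1}\le2\|x_k-y_k\|_k+A\|x_k\|_k^2/\mu.$$

By induction, $\|x_k-y_k\|_k\le A4^k\beta^{-2\ell}\mu$ for $k\le n+j$. Converting to the Euclidean norm,

$$\|y_{n+j}\|\le C_r4^n\beta^{j-\ell}\sqrt\mu.\tag{10}$$

*Step 2: one component grows faster.* Let $v_{n+j}$ be a unit eigenvector for $\lambda_{\min}(H_{n+j})$, chosen measurably from $Z_0$. Set $v_k=D_k^\top v_{k+1}$. Equation (7) and Lemma A.1, applied backward with threshold $-\theta'$, give

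$$\langle v_n,(-\theta'-H_n)v_n\rangle\ge\beta'^{\,2j}\omega\mu.$$

Raising the threshold only increases this quadratic form. We can therefore continue backward using (6) and the monotonicity of $\vartheta(\cdot)$. Each block loses at most a factor of two, so

$$\mu_0\|v_0\|^2\ge\langle v_0,(\vartheta(\mu_0)-H_0)v_0\rangle\ge2^{-n}\beta'^{\,2j}\omega\mu.$$

Since $\langle v_0,x_0\rangle=\langle v_{n+j},y_{n+j}\rangle$, equation (10) shows that $\bar v=v_0/\|v_0\|$ satisfies

$$|\langle\bar v,x_0\rangle|\le C_r8^n(\beta/\beta')^j\beta^{-\ell}\sqrt{\mu_0}.\tag{11}$$

The vector $\bar v$ depends only on $Z_0$.

*Step 3: Gaussian coupling.* On $\mathcal B$, Lemmas B.1 and B.2(a) give $\|x\|_0\le K_r\sqrt{\mu_0}\|x\|$ for a constant $K_r\ge1$. Put

$$w=\frac{u\beta^{-\ell}\mu}{2K_r\sqrt{\mu_0dr}}.$$

Our assumption on $\ell$ gives $w\le\varsigma$. Let

$$Z_0=Y+w\Xi,\qquad Z_0'=Y+w\Xi',$$

where $Y,\Xi,\Xi'$ have independent centered Gaussian entries of variances $\varsigma^2-w^2,1,1$. Both points have the law of $W_0$, and they are conditionally independent and identically distributed given $Y$. Jensen's inequality gives

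$$\Pr(W_0\in\mathcal B)^2\le\Pr(Z_0,Z_0'\in\mathcal B).$$

By Markov's inequality, $K_r\sqrt{\mu_0}\|x_0\|\le\beta^{-\ell}\mu$ except with probability $u^2/2$. On this event, membership of both points in $\mathcal B$ implies (8), and hence (11).

Given $Y$ and $\Xi$ with $Z_0\in\mathcal B$, the variable $\langle\bar v,x_0\rangle$ is Gaussian with variance $w^2$. Thus (11) has conditional probability at most

$$C_r8^n(\beta/\beta')^j\,\frac{\sqrt d\,\mu_0}{u\mu}.$$

This is at most $u^2/2$ under our assumption on $\ell$. Hence $\Pr(W_0\in\mathcal B)^2\le u^2$. ∎

### A.5 The schedule and proofs of Theorems 4.1 and 4.2

Use phases with scales $\mu_0,\mu_0/2,\dots,2\underline s$. By Proposition B.6(a), a stalled point can exist only if $\rho\mu$ is within a factor $C\sqrt r$ of some positive $s_i$. Call these phases *critical*. There are $O_r(1)$ of them.

Put $M=\lceil4\rho^2/\eta^2\rceil$ and define the phases as follows.

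- A noncritical phase consists of $M$ blocks.
- A critical phase consists of $M$ windows. A window starting at block $n$ has $\lceil C_r(n+L)\rceil+1$ blocks.

Here $L$ is computed using $s_i$ in place of $\sigma_i$, which changes it by at most a constant factor. By Lemma A.2 and a union bound over the $O_r(1)$ windows, with probability at least $1-p_{\rm f}$ the initialization is regular and no window's event $\mathcal B$ occurs.

On this event, suppose the trajectory is regular up to the start of a phase. It stays regular throughout that phase because blocks decrease $g$. Suppose the phase ends with $\mathcal E>(\rho\mu/2)^2$. Then every block with an unstalled starting point decreased $g$ by more than $\eta^2\mu^2/4$. There are at least $M$ such blocks, which contradicts the initial bound $\mathcal E\le(\rho\mu)^2$. The next phase therefore starts at a regular point.

Noncritical phases contribute $O_r(L)$ blocks. Each of the $O_r(1)$ windows multiplies $n+L$ by at most $C_r$. After $O_r(L)$ blocks in total, we thus have $\mathcal E\le(\rho\underline s)^2$.

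Equations (1) and (3), with $\rho\le1/6$, now prove Theorem 4.2. For Theorem 4.1, continue by repeating $B(s_r)$ and apply (4). ∎

## B Supporting lemmas

### B.1 Residual and alignment

The identity $\|W^\top W\|^2=4\|UV^\top\|^2+\|U^\top U-V^\top V\|^2$ and polarization give

$$\|\mathcal Q(x,x)\|\le\tfrac{\sqrt\kappa}2\|x^\top x\|,\qquad\|\mathcal Q(x,y)\|\le\tfrac{\sqrt\kappa}2\|x\|\|y\|.$$

Also $|\Gamma(x,y)|\le\gamma\sigma_r\|x\|\|y\|$, and $\Gamma(\widehat WM,\cdot)=0$ for every $r\times r$ matrix $M$. Differentiation gives

$$\langle\nabla g,x\rangle=\langle R,Jx\rangle+\Gamma(W,x),\qquad\langle x,Hx\rangle=\|Jx\|^2+2\langle R,\mathcal Q(x,x)\rangle+\Gamma(x,x).\tag{12}$$

For statements about a single point, rotate $W$ so that $\widehat W^\top W$ is symmetric and positive semidefinite. Put $\Delta=W-\widehat W$, with columns $\Delta_i$, and $R_2=\mathcal Q(\Delta,\Delta)$. Then

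$$J\Delta=R+R_2,\qquad\Gamma(W,\cdot)=\Gamma(\Delta,\cdot).$$

The next lemma follows the alignment arguments of Tu et al. (2016) and Ge et al. (2017).

**Lemma B.1.** *At every point,*

$$\|\Delta\|^2\le3\sqrt r\,e,\qquad\sum_i\sigma_i\|\Delta_i\|^2\le\tfrac52e^2,\qquad\|R_2\|^2\le2\kappa e^2,\qquad e^2/6\le\mathcal E\le e^2.$$

*Proof.* Let $D=WW^\top-\widehat W\widehat W^\top$. Expansion gives

$$\|D\|^2=4\|UV^\top-\widehat X\|^2+\|U^\top U-V^\top V\|^2-2\|\widehat U^\top U-\widehat V^\top V\|^2\le4e^2.$$

Set $a=\Delta^\top\Delta$, $b=\widehat W^\top\Delta$, and $P=2\operatorname{diag}(\sigma_i)$. Then $b$ is symmetric and $b+P\succeq0$. Moreover,

$$\begin{aligned}\|D\|^2&=\tfrac12\|a\|^2+\tfrac12\|a+2b\|^2+2\langle a,b+P\rangle\\&=\|a+\sqrt2b\|^2+(4-2\sqrt2)\langle a,b+P\rangle+(2\sqrt2-2)\langle a,P\rangle.\end{aligned}$$

Thus $\|a\|^2\le8e^2$ and $\langle a,P\rangle\le5e^2$, which give the first three bounds. The last follows from $|\Gamma(\Delta,\Delta)|\le\frac58e^2$. ∎

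### B.2 The Hessian in the local norm

Let $g^0$ be the noiseless, fully observed objective with target $\widehat X$. With

$$S=\begin{pmatrix}0&\widehat X\\\widehat X^\top&0\end{pmatrix},\qquad K=\tfrac12W^\top W,$$

its derivatives are

$$\nabla g^0=WK-SW,\qquad H^0_Wx=xK+W\operatorname{sym}(W^\top x)-Sx.\tag{13}$$

**Lemma B.2.** *Suppose $\mu\ge\sigma_r$ and $\sqrt\kappa\,e\le\mu/4$.*

*(a) We have $\|Jx\|^2+\frac\mu2\|x\|^2\le\|x\|_N^2\le\|Jx\|^2+\frac{3\mu}2\|x\|^2$ and $\nu\le2e$.*

*(b) If $\|x\|_N\le\mu$, then $H_{W+x}$ has relative distance at most $C\|x\|_N/\mu$ from $H$. This also holds for complex $x$, using the polynomial extension of $g$.*

*(c) If $\xi:=Cr^{1/4}\sqrt{e/\mu}\le1/4$, every eigenvalue $\lambda$ of $H$ is within $\xi(\lambda+\mu)$ of*

$$\{0\}\cup\bigcup_i\big[\tfrac34\sigma_i,\tfrac52\kappa\sigma_i\big].$$

*Proof.* Part (a) follows from (12) and Lemma B.1. For (b), apply (a) to each term of

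$$\langle y,(H_{W+x}-H)y\rangle=4\langle Jy,\mathcal Q(x,y)\rangle+4\|\mathcal Q(x,y)\|^2+2\langle Jx+\mathcal Q(x,x),\mathcal Q(y,y)\rangle.\tag{14}$$

Complexifying the underlying multilinear forms changes their norms by universal factors.

For (c), first compute the spectrum of $H^0_{\widehat W}$. The nonzero columns of $\widehat W$ are $\sqrt{2\sigma_i}\,q_i$, where the $q_i$ are orthonormal and $Sq_i=\sigma_iq_i$. Let $\mathbf e_j$ denote the standard basis of $\mathbb R^r$.

If $q$ is an eigenvector of $S$ orthogonal to all $q_i$, then $q\mathbf e_j^\top$ is an eigenvector of (13), with eigenvalue $\sigma_j$ or $\sigma_i+\sigma_j$. On the remaining directions,

$$q_i\mathbf e_j^\top\longmapsto\sigma_jq_i\mathbf e_j^\top+\sqrt{\sigma_i\sigma_j}\,q_j\mathbf e_i^\top,$$

which gives eigenvalues $0$ and $\sigma_i+\sigma_j$.

If $\sigma_r>0$, the kernel lies in $\{\widehat WM\}$, which $\Gamma$ annihilates. If $\sigma_r=0$, then $\Gamma=0$. In either case,

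$$\tfrac34H^0_{\widehat W}\preceq H_{\widehat W}\preceq(\kappa+\tfrac14)H^0_{\widehat W}.$$

Thus the spectrum of $H_{\widehat W}$ lies in the stated set. Lemma B.1 gives $\|\Delta\|_N^2\le C\sqrt r\,\mu e$. By (b),

$$(1-\xi)N\preceq H_{\widehat W}+\mu I\preceq(1+\xi)N,$$

and the min–max principle finishes the proof. ∎

### B.3 Stability of a nested block

**Lemma B.3.** *Put $A_*=6(r+1)^2(60\chi)^r$. Let $H$ be symmetric with $N=H+\mu I\succ0$. Suppose its eigenvalues above $\mu$ lie in $\bigcup_{j\le r}[\lambda_j/\chi,\lambda_j]$, and its negative eigenvalues satisfy $|\lambda|\le(\lambda+\mu)/A_*$. Along $B(\mu)$, let*

$$z_{t+1}=(I-h_tH-h_tE_tN)z_t,\qquad\|E_t\|\le1/A_*,\tag{15}$$

*where $z_0$ and $E_t$ may be complex. Then*

$$\sum_th_t\|Nz_t\|\le A_*\|z_0\|.$$

*Moreover, $\mu\sum_th_t\le A_*/6$, and $|p|\le1/2$ on the stated intervals.*

*Proof.* Replacing $H$ by its positive part, and $N$ accordingly, preserves (15) with new perturbations of norm at most $\zeta=2/A_*$. It can only increase $\|Nz_t\|$. So assume $H\succeq0$.

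Let $k=r+1$. Partition the eigenspaces among the $r$ stated intervals and a last interval $[0,\mu]$. Let $a_i$ be the norm of the component of the current vector in part $i$. Assign to a step $h$ the *cost*

$$u=h\sum_i\lambda_ia_i,\qquad\text{so that}\qquad h\|Nz\|\le2u.$$

Up to an additive error $2\zeta u$, a step $1/\lambda_j$ multiplies $a_i$ by at most

$$\lambda_i/\lambda_j\quad(i<j),\qquad1-1/\chi\quad(i=j\le r),\qquad1\quad\text{otherwise}.$$

Define

$$F_j=\sum_{i\le j}a_i,\qquad M_j=F_j+\sum_{i>j}\frac{\lambda_i}{\lambda_j}a_i,\qquad A_j=k(60\chi)^j.$$

Then $3k\zeta A_r\le1$. Superscripts "in" and "out" refer to the start and end of the list being run. We prove by induction on $j\le r$ that running $B_j$ gives

$$\sum u\le A_jM_{j+1}^{\rm in},\qquad\sum_{i\le j}\frac{\lambda_i}{\lambda_{j+1}}a_i^{\rm out}\le\tfrac12F_j^{\rm in}+\zeta A_jM_{j+1}^{\rm in}.\tag{16}$$

This is trivial for $j=0$. Assume it for $j-1$, and abbreviate $A'=A_{j-1}$.

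*One pair $[B_{j-1},1/\lambda_j]$.* During $B_{j-1}$, each $a_i$ with $i\ge j$ increases by at most $2\zeta A'M_j^{\rm in}$. By (16), the final step costs at most $(1+3k\zeta A')M_j^{\rm in}\le2M_j^{\rm in}$. Therefore

$$\sum u\le2A'M_j^{\rm in},\qquad F_j^{\rm out}\le(1-1/\chi)F_j^{\rm in}+7\zeta A'M_j^{\rm in}.\tag{17}$$

The first bound also holds for $j=k$.

*Repeating the pair.* Put $\tau=\lambda_j/\lambda_{j+1}$ and $G=\sum_{i>j}(\lambda_i/\lambda_{j+1})a_i$, so that $M_j=F_j+G/\tau$. Let $M=M_{j+1}^{\rm in}=F_j^{\rm in}+G^{\rm in}$. As long as $G\le2M$, after $s$ pairs we have

$$F_j\le\Big(1-\frac1{2\chi}\Big)^sF_j^{\rm in}+28\chi\zeta A'M/\tau.$$

Since $n_j\le2\chi\tau$, the cost of up to $n_j$ pairs is at most

$$2A'(2\chi+3n_j/\tau)M\le16\chi A'M.$$

Thus $G\le M+32k\chi\zeta A'M\le2M$, which verifies the condition on $G$ by induction on $s$. After $n_j$ pairs,

$$\tau F_j\le\tfrac12F_j^{\rm in}+28\chi\zeta A'M\le M.$$

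*The last copy of $B_{j-1}$.* This copy starts with $M_j\le3M/\tau$ and costs at most $3A'M$. At its end, $\sum_{i\le j}(\lambda_i/\lambda_j)a_i$ exceeds its starting value of $F_j$ by at most $9\zeta A'M/\tau$. Multiplying by $\tau$ proves (16), because $28\chi+9\le60\chi$.

The whole block is the pair with $j=k$. Hence (17) gives

$$\sum h_t\|Nz_t\|\le4A_r\sqrt k\,\|z_0\|\le A_*\|z_0\|.$$

The argument also applies with $\zeta=0$. Taking $H=0$ gives $\mu\sum h_t\le2A_r\le A_*/6$. Taking $H$ to be a scalar in interval $i$, equation (16) and $|1-H/\mu|\le\lambda_i/\mu$ give $|p(H)|\le1/2$. ∎

### B.4 The nonlinear block map

**Proposition B.4.** *There are $1\le A\le C^r$ and $c_0\ge C^{-r}$ such that, whenever $e(W)\le c_0\mu$, Lemma B.2 applies and the following hold.*

*(a) We have $\|\Phi(W)-W\|_N\le A\nu$ and $g(\Phi(W))\le g(W)-\nu^2/4$. Every iterate within the block has residual at most $Ae(W)$.*

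*(b) For $\|x\|_N\le c_0\mu$, both $D\Phi(W+x)$ and its transpose are within $A(\nu+\|x\|_N)/\mu$ of $p(H)$ in $\|\cdot\|_N$. Also $\|D^2\Phi(W+x)\|_N\le A/\mu$.*

*(c) We have $\mu\sum h_t\le A$ and $\|p(H)\|_N\le3/2$. Every eigenvalue $\lambda>\mu$ satisfies $|p(\lambda)|\le1/2$.*

*Proof.* Choose $c_0$ so that $\xi\le1/A_*$ in Lemma B.2(c). Every eigenvalue above $\mu$ then lies in some $[\sigma_j/2,5\kappa\sigma_j]$, and hence in $[\lambda_j/\chi,\lambda_j]$. Lemma B.3 applies. It gives (c), since $p(\lambda)\le\exp(|\lambda|\sum h_t)$ for negative $\lambda$.

*Dependence on the perturbations.* In (15), the final vector and $\sum h_tNz_t$ both have norm at most $3A_*\|z_0\|$. Replace all $E_t$ by $wE_t$ and apply the Schwarz lemma in the complex variable $w$. Each of these two vectors then differs from its value at $E=0$ by at most

$$6A_*^2\max_t\|E_t\|\,\|z_0\|.\tag{18}$$

*The trajectory.* Start the block at $W+x$, with $x$ possibly complex, and suppose $a=\nu+\|x\|_N\le6c_0\mu$. Put $z_t=N^{-1/2}\nabla g(W_t)$. Then

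$$\|z_0\|\le Ca,\qquad\|W_{t+1}-W_t\|_N=h_t\|Nz_t\|.$$

Equation (15) holds, where $H+N^{1/2}E_tN^{1/2}$ is the average Hessian on the segment $[W_t,W_{t+1}]$.

Suppose $E_0,\dots,E_{t-1}$ have norm at most $1/A_*$. Apply Lemma B.3 with all later perturbations set to zero. It shows that the iterates through $W_{t+1}$ lie within $CA_*a$ of $W$ in $\|\cdot\|_N$. Lemma B.2(b) then gives

$$\|E_t\|\le CA_*a/\mu\le1/A_*$$

for small $c_0$. By induction, these bounds hold throughout the block. With $x=0$, they prove the displacement bound in (a). The residual bound follows from $\nu\le2e$ and $R(W+y)=R+Jy+\mathcal Q(y,y)$.

*Derivatives.* Let $q(\lambda)=(1-p(\lambda))/\lambda$. Lemma B.3 gives $\|q(H)N\|\le A_*$. Using (18) and expanding $\nabla g(W+x)$, we obtain

$$\|\Phi(W+x)-W+q(H)\nabla g(W)-p(H)x\|_N\le C^ra^2/\mu.\tag{19}$$

Cauchy's estimates on complex balls of radii $a$ and $c_0\mu$ give the bounds on $D\Phi$ and $D^2\Phi$, respectively. The case $a=0$ follows directly from (19).

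The derivative $D\Phi$ is also the product of the maps $I-h_tH_{W_t}$. Applying (18) to this product gives

$$\|N^{-1/2}(D\Phi-p(H))N^{1/2}\|\le C^ra/\mu.$$

Transposing proves the remaining bound in (b).

*Descent.* By (19) and Taylor's theorem,

$$g(\Phi(W))-g(W)\le-\tfrac12\big\langle\nabla g,\,q(H)(I+p(H))\nabla g\big\rangle+C^r\nu^3/\mu.$$

At eigenvalues $\lambda\le\mu$, we have $q\ge1/\mu$ and $p\ge0$, with $p\ge1$ if $\lambda<0$. At larger eigenvalues, $q(1+p)=(1-p^2)/\lambda\ge3/(4\lambda)$. Hence $q(1+p)(\lambda+\mu)\ge3/4$ on the spectrum. The decrease is at least $\frac38\nu^2-C^r\nu^3/\mu\ge\nu^2/4$. ∎

### B.5 Nearly critical points

Let $\mathcal D=\{a-b:a,b\in\{0,\sigma_1,\dots,\sigma_r\}\}$.

**Lemma B.5.** *If $-\theta<0$ is an eigenvalue of $H^0_W$, then $\operatorname{dist}(\theta,\mathcal D)\le4\|\nabla g^0(W)\|^{2/3}$.*

*Proof.* Write $D=WK-SW$, $\zeta=\|D\|$, and $\omega=\operatorname{dist}(\theta,\mathcal D)\le\theta$. Suppose $\omega>4\zeta^{2/3}$.

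Let $x$ be a unit eigenvector. Split $B=W^\top x$ into its symmetric and skew parts $B_s$ and $B_a$. Equation (13), and its product with $W^\top$, give

$$Sx-xK-\theta x=WB_s,\qquad BK+KB^\top+\theta B=-D^\top x.$$

The skew part of the second equation gives $\|B_a\|\le\zeta/\theta$. Its symmetric part, read entrywise in an eigenbasis of $K\succeq0$, gives $\|B_s\|\le2\zeta/\theta$.

If $Kz=kz$ with $\|z\|=1$, then $\|Wz\|^2=2k$ and $\|(S-k)Wz\|\le\zeta$. Thus $k$ is within $\min\{k,\zeta/\sqrt{2k}\}\le\zeta^{2/3}$ of $\{0,\sigma_1,\dots,\sigma_r\}$, trivially so if $k=0$. It follows that the self-adjoint maps

$$\mathcal S(y)=Sy-yK-\theta y,\qquad\mathcal S'(Y)=KY-YK-\theta Y$$

have inverses of norm at most $2/\omega$.

Let $Y=\mathcal S'^{-1}B_s$, so that $\|Y\|\le4\zeta/\omega^2$. Since $\mathcal S(WY)=WB_s-DY$, we have $x=WY+\mathcal S^{-1}(DY)$. Taking the inner product with $x$ gives

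$$1\le(\|B\|+2\zeta/\omega)\|Y\|\le20\zeta^2/\omega^3<1,$$

a contradiction. ∎

**Proposition B.6.** *Let $\max\{\kappa-1,\gamma\}\le\delta=cr^{-4}$, and put $|x|^2=\|Jx\|^2+e\|x\|^2$. Suppose $W$ is nearly critical, meaning that $e>0$ and $|\langle\nabla g,x\rangle|\le\delta e|x|$ for all $x$. Then:*

*(a) Some $\sigma_i$ is within a factor $C\sqrt r$ of $e$.*

*(b) $\lambda_{\min}(H)\le-e/(6\sqrt r)$.*

*(c) Every negative eigenvalue of $H$ is within $C\delta^{2/3}e$ of $-\mathcal D$.*

*Proof.* Lemma B.1 gives $|\Delta|\le Cr^{1/4}e$, and hence

$$|\langle\nabla g,\Delta\rangle|\le C\delta r^{1/4}e^2.\tag{20}$$

If $e<\sigma_r/4$, then $\|R_2\|\le\frac58e$ and $\langle\nabla g,\Delta\rangle\ge(\frac38-\frac52\delta)e^2$. This contradicts (20). Thus $e\ge\sigma_r/4$, which gives

$$|\Gamma(x,x)|\le4\delta|x|^2,\qquad|\Gamma(W,x)|\le4\delta e|x|,\qquad|\langle R,Jx\rangle|\le5\delta e|x|.\tag{21}$$

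*(a)* Suppose no $\sigma_i$ lies in $[e/B,Be]$, where $B=C'\sqrt r$ for a large universal $C'$. Let $\Pi$ select the columns with $\sigma_i>Be$. Put

$$W'=W\Pi,\qquad W''=W-W',\qquad\Delta'=\Delta\Pi.$$

Lemma B.1 and the choice of $\Pi$ give

$$\|\Delta'\|^2\le Ce/B,\qquad\|W''\|^2\le C\sqrt r\,e,\qquad\|R(\widehat W\Pi)\|\le C\sqrt r\,e/B.$$

For $x=\Delta'+W''/2$, expansion yields

$$Jx=R-\mathcal Q(W',W'')-R(\widehat W\Pi)+\mathcal Q(\Delta',\Delta'+2W'').$$

The last two terms have total norm at most $e/4$ when $C'$ is large. The vector $2\mathcal Q(W',W'')$ is the orthogonal projection of $R$ onto the off-diagonal blocks of its balancing component. Therefore $\langle R,Jx\rangle\ge e^2/4$, while $|x|\le Cr^{1/4}e$. This contradicts (21).

*(b)* By (12), (20), and Lemma B.1,

$$\langle\Delta,H\Delta\rangle=\|R_2\|^2-3e^2-3\Gamma(\Delta,\Delta)+4\langle\nabla g,\Delta\rangle\le-e^2/2.$$

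Now use $\|\Delta\|^2\le3\sqrt r\,e$.

*(c)* For matrices $M,M'$ of rank at most $2r$, split each into two orthogonal pieces of rank at most $r$ and polarize. This gives

$$|\langle\mathcal AM,\mathcal AM'\rangle-\langle M,M'\rangle|\le2\delta\|M\|\|M'\|.$$

Together with (21), and (14) applied to $g^0$, it follows that for $|y|\le e$,

$$|\langle\nabla g^0(W),x\rangle|\le7\delta e|x|,\qquad|\langle x,(H^0_{W+y}-H)x\rangle|\le C(\delta+|y|/e)|x|^2.\tag{22}$$

Also $\langle x,(H+3eI)x\rangle\ge|x|^2$. Hence

$$y\longmapsto g^0(W+y)+\tfrac{3e}2\|y\|^2$$

is $\frac12$-strongly convex in $|\cdot|$ on a ball $|y|\le c'e$, with $c'$ universal. Its minimizer over that ball satisfies $|y|\le28\delta e$, so it is interior. At this minimizer,

$$\|\nabla g^0(W+y)\|=3e\|y\|\le84\delta e^{3/2}.$$

By (22), the ordered eigenvalues of $H+3eI$ and $H^0_{W+y}+3eI$ agree within factors $1\pm C\delta$. Every negative eigenvalue of $H$ is thus within $C\delta e$ of an eigenvalue of $H^0_{W+y}$. If the latter is negative, apply Lemma B.5. Otherwise, the former is within $C\delta e$ of $0\in\mathcal D$. ∎

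## C The lower bound: proof of Theorem 4.4

### C.1 The instance

Let $\pi$ be the arcsine probability measure on $[1,\kappa]$, and let $x_1,\dots,x_n$ be the Chebyshev nodes of this interval. We use two classical facts:

- Averaging over the nodes integrates polynomials of degree below $2n$ exactly against $\pi$.
- For every $z\in\mathbb C$, $\int\log|x-z|\,d\pi(x)\ge\log((\kappa-1)/4)$.

Index rows by $(i,l)$, with $1\le i\le r$ and $0\le l\le n$. Let $\mathcal A$ multiply row $(i,l)$ by $\sqrt{x_l}$, where $x_0=1$, and then vectorize. Let column $i$ of $\widehat X$ have the single nonzero entry $\sigma_i$, in row $(i,0)$. Set $y=\mathcal A(\widehat X)$.

Consider factors with $V=\operatorname{diag}(v_i)$ and with column $u_i$ of $U$ supported on the rows $(i,\cdot)$. The gradient preserves this linear subspace. For $l\ge1$, a gradient step acts as

$$u_{i,l}\longmapsto\big(1-h(v_i^2x_l+c_i/2)\big)u_{i,l},\qquad c_i=\|u_i\|^2-v_i^2.\tag{23}$$

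For $0<\tau<\sigma_r$, initialize

$$v_i=\sqrt{\sigma_i},\qquad u_{i,0}=\sqrt{\sigma_i-\tau^2/\sigma_i},\qquad u_{i,l}=\tau/\sqrt{n\sigma_i}\quad(l\ge1).$$

These factors are balanced, and $\|X_0-\widehat X\|^2\le2r\tau^2$.

### C.2 Counting steps at each scale

We may assume $T<n$ and $L_\varepsilon=\log(1/(2\sqrt r\varepsilon))>0$.

In case (a), $\widehat W^\top W_t$ is diagonal, so a diagonal sign matrix is an optimal alignment. The distance condition therefore gives

$$\tfrac9{16}\sigma_i\le v_i^2\le\tfrac{25}{16}\sigma_i,\qquad|c_i|\le\sigma_i$$

at every iterate. Let $P_i(x)$ be the product of the $T$ factors in (23), with $x$ in place of $x_l$. Then (2) implies $\frac1n\sum_{l\ge1}P_i(x_l)^2\le4r\varepsilon^2$. Exact quadrature and Jensen's inequality yield

$$\int\log|P_i|\,d\pi\le-L_\varepsilon.\tag{24}$$

Consider one factor, and put $s=|h|\sigma_i$. Its logarithmic integral is at least $\log s+\log((\kappa-1)/8)$. If $s\le1/(6\kappa)$, it is also at least $-6\kappa s$. Hence, for some $b=b(\kappa)\ge1$, it is always at least

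$$\phi(s)-b\min\{s,1\},\qquad\phi(s)=\begin{cases}s,&0\le s\le1,\\1+\log s,&s\ge1.\end{cases}$$

Set $m_i=\sum_{t<T}\min\{|h_t|\sigma_i,1\}$. Equation (24) gives

$$b\,m_i\ge L_\varepsilon+\sum_{t<T}\phi(|h_t|\sigma_i).$$

The function $\phi$ is increasing and concave, with $\phi(0)=0$. Thus $\phi(as)\ge\phi(a)\min\{s,1\}$ for $a\ge1$. Consequently,

$$b\,m_r\ge L_\varepsilon,\qquad b\,m_i\ge\Big(1+\log\frac{\sigma_i}{\sigma_{i+1}}\Big)m_{i+1}.$$

Multiplying these inequalities gives $T\ge m_1\ge b^{-r}\Lambda L_\varepsilon$.

In case (b), linearize the method at $\widehat W$. As $\tau\downarrow0$, we have $v_i\to\sqrt{\sigma_i}$ and, for $l\ge1$,

$$u_{i,l}(T)=P(\sigma_ix_l)\,u_{i,l}(0)+O(\tau^2),$$

where $\deg P\le T$ and $P(0)=1$. Hence (24) holds for $P_i(x)=P(\sigma_ix)$. Factor $P(\lambda)=\prod_{t<T}(1-h_t\lambda)$ with complex $h_t$. The estimates above remain valid for complex steps and give the same bound. ∎
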